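# Optimal Parameter-Solution Neural Networks for Multiple Steady States across Bifurcations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the size that a bounded-depth ReLU parameter-solution neural network (PSNN) needs in order to reach $L^2$ accuracy $\epsilon$. For the piecewise Hölder targets of Zhang, Cloninger, Li, and Tian, we lower all three exponents in their approximation theorem and remove its restrictions on the smoothness indices. We also characterize the feasible combinations of the output dimension and the two subnetwork sizes. We then dispense with regularity of the phase boundaries and of the solution branches. If a system with $m$ parameters has boundedly many steady states, and these form a $C^r$ manifold in the joint solution-parameter space, then $O(\epsilon^{-2m/(r-1)}/\log(1/\epsilon))$ weights suffice for its target function, however degenerate the bifurcations are. This order is optimal, including the logarithm.

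## 1. Introduction

We study how large a neural network must be to describe, for all parameters at once, the steady states of a system of ordinary differential equations
$$
\frac{dy}{dt}=G(y,x),\qquad y\in D\subset\mathbb R^n,\quad x\in\Omega\subset\mathbb R^m. \tag{1.1}
$$
In models of chemical reactions and populations, steady states appear, merge, and vanish as the parameter $x$ varies. Their number divides $\Omega$ into *phases*.

Zhang, Cloninger, Li, and Tian [1] encode the steady states as the peaks of a target function $\Phi(y,x)$. They approximate $\Phi$ by a PSNN, which is a sigmoid of the inner product of a solution network and a parameter network. Their main result [1, Theorem 3.1] bounds the output dimension and the sizes of both networks at bounded depth. It assumes that $\Phi$ is $C^\alpha$ in $y$ with $\lfloor\alpha\rfloor>n$, that $\Phi$ is $C^\beta$ in $x$ on each phase, and that the phase boundaries are sufficiently smooth. The last two assumptions concern objects that are irregular at bifurcations. Even for smooth $G$, a phase can have cusps or infinitely many components, and a solution branch need not be Hölder continuous.

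For a single network, Petersen and Voigtlaender [14] treat piecewise smooth functions with smooth interfaces, and Kinn and Petersen [9] treat regions modeled on o-minimal geometry. Nagler [12] gives the exact rate for Hölder functions. The rank needed for separable approximation of smooth functions is classical; see [8] and its references. For inner products of two networks, Zhao and Li [16] split the error into a spectral tail and an encoder error. Li, Zhang, Ying, and Zhou [10] prove upper bounds for jointly Hölder targets of order at most one, with depths that grow with the accuracy. We know of no earlier characterization of the feasible sizes, and of no earlier sharp rate across arbitrary bifurcations.

**Overview of the results.**

(1) *Feasible sizes.* Theorem 3.1 gives two constructions, which store the target in one subnetwork or the other. In the worst case, every accurate PSNN of bounded depth is, up to a constant, at least as large as one of them in all three size measures. The phases may have smooth boundaries, or may be the phases of any system with a $C^r$ solution set.

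(2) *Arbitrary bifurcations.* For the steady-state target itself, Theorem 3.2 also removes the Hölder assumption in $x$. The optimal exponent is $2m/(r-1)$, which does not depend on $n$.

(3) *Locating solutions.* The main new tool is Proposition 3.7. It provides a network that finds all solutions for all parameters outside a small set. Its size is a logarithmic factor below the number of polynomial patches used to resolve the solution set.

Section 2 fixes the setting, and section 3 states and proves the theorems. Section 4 gives examples, and section 5 discusses what remains open.

## 2. Parameter-Solution Neural Networks

### 2.1. Problem formulation and assumptions

Let $n\ge1$ and $m\ge2$. Let $D$ be a bounded open box, let $\Omega$ be bounded and open, and fix $\eta>0$. For $s=k+\tau$ with $k\in\mathbb N_0$ and $0<\tau\le1$, we write $C^s$ for $C^{k,\tau}$. The space $C^s(X)$ consists of restrictions to $X$ of functions in $C^s(\mathbb R^d)$, with the quotient norm. Put $S^x=\{y\in D:G(y,x)=0\}$.

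**Definition 2.1.** Let $r>1$. The system (1.1) is *$r$-regular* if there are an integer $J$ and finitely many *charts* $(u_k,q_k)\in C^r([0,1]^m;\mathbb R^n\times\mathbb R^m)$ with the following property. For almost every $x\in\Omega$, we have $\#S^x\le J$, and $(k,t)\mapsto u_k(t)$ is a bijection from $\{(k,t):q_k(t)=x\}$ onto $S^x$.

Nothing is assumed about the critical points of the $q_k$, where bifurcations occur. Lemma 3.3 gives sufficient conditions in terms of $G$.

For a general target $\Phi\in L^2(D\times\Omega)$ we assume the following.

- **(A1)** The phases $\Omega_1,\dots,\Omega_M$ are disjoint open subsets of $\Omega$ that cover it up to a null set.
- **(A2)** $\Phi$ takes values in a compact subinterval of $(-\eta,1+\eta)$. For some $\alpha,\beta>0$, the norms $\|\Phi(\cdot,x)\|_{C^\alpha(D)}$ and $\|\Phi(y,\cdot)\|_{C^\beta(\Omega_i)}$ are bounded uniformly in $x,y,i$.
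- **(A3)** One of the following holds.
  - **(a)** For some $\beta'>0$, each $\Omega_i$ is a $C^{\beta'}$ domain: near each boundary point it is, after a rotation, the region below a $C^{\beta'}$ graph. In this case put $c=2(m-1)/\beta'$.
  - **(b)** For some $r$-regular system and integers $\mathcal N_i$, each $\Omega_i$ equals $\{x\in\Omega:\#S^x=\mathcal N_i\}$ up to a null set. In this case put $c=2m/(r-1)$.

The setting of [1, Theorem 3.1] is case (a) with the further restrictions $\lfloor\alpha\rfloor>n$ and $c\le m/\beta$. The uniformity and the range condition in (A2) are implicit in its proof.

### 2.2. Target functions

Fix $\delta_0,\delta_1>0$. For points $u=(u_1,\dots,u_j)$, put $\delta(u)=\delta_1$ if $j\le1$, and $\delta(u)=\max\{\delta_0,\frac14\min_{i\ne i'}|u_i-u_{i'}|\}$ otherwise. The steady-state target of [1] is
$$
\Phi(y,x)=\Gamma_j(y;u,\delta(u)),\qquad \Gamma_j(y;u,\delta)=\sum_{i=1}^j e^{-|y-u_i|^2/\delta}, \tag{2.1}
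$$
where $u$ lists the elements of $S^x$. We set $\Phi=0$ where $S^x$ is infinite. As in [1], for this target $\eta$ is chosen so that $\sup\Phi<1+\eta$.

### 2.3. The architecture

A ReLU network alternates affine maps with $\rho(v)=\max\{v,0\}$. Its *depth* is the number of hidden layers. Its *size* is the number of nonzero weights, including biases. A PSNN is a function
$$
\Phi_{\rm PSNN}(y,x)=\sigma\big(\Phi_{\rm SNN}(y)\cdot\Phi_{\rm PNN}(x)\big),\qquad \sigma(t)=\frac{(1+\eta)e^t-\eta}{e^t+1},
$$
where the solution network $\Phi_{\rm SNN}$ and the parameter network $\Phi_{\rm PNN}$ take values in $\mathbb R^N$. Their sizes are denoted by $W_S$ and $W_P$, and the depth of the PSNN is the larger of their depths. The function $\sigma$ is bounded, increasing, and Lipschitz, with $\sigma^{-1}(w)=\log\frac{w+\eta}{1+\eta-w}$.

## 3. Approximation theory for the parameter-solution neural network

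By the *data* we mean the dimensions, the exponents, $D$, $\Omega$, and the constants and bounds in section 2. These include the number, sizes, and norms of all charts and boundary graphs. Constants may depend on the data but never on $\epsilon$. Put $a=n/\alpha$, $b=m/\beta$, $\ell=\log(1/\epsilon)$, and
$$
v_P=\Big(\epsilon^{-a},\ \epsilon^{-a},\ \frac{\epsilon^{-a-b}+\epsilon^{-c}}{\ell}\Big),\qquad
v_S=\Big(\epsilon^{-b},\ \frac{\epsilon^{-a-b}}{\ell},\ \epsilon^{-b}+\frac{\epsilon^{-c}}{\ell}\Big).
$$
Inequalities between triples are componentwise. A PSNN is *$\epsilon$-accurate* if $\|\Phi-\Phi_{\rm PSNN}\|_{L^2(D\times\Omega)}<\epsilon$.

**Theorem 3.1.**

(1) *Assume (A1)–(A3). There are $L$ and $C$ such that, for each $\epsilon\in(0,1/2)$ and each $v\in\{v_P,v_S\}$, some $\epsilon$-accurate PSNN of depth at most $L$ satisfies $(N,W_S,W_P)\le Cv$.*

(2) *Fix the dimensions, the exponents, either case of (A3), and any $L$. There are data and $c_0>0$ such that, for each small $\epsilon$, some target satisfying (A1)–(A3) with these data has the following property. Every $\epsilon$-accurate PSNN of depth at most $L$ satisfies*
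$$
(N,W_S,W_P)\ge c_0v_P\qquad\text{or}\qquad (N,W_S,W_P)\ge c_0v_S .
$$

For comparison, put $a^*=2n/(\lfloor\alpha\rfloor-n)$, so that $a^*>2a$. The proof in [1] gives for $(N,W_S,W_P)$ the exponents
$$
\big(a^*,\ a^*+a(1+a^*),\ a^*+b(1+a^*)\big).
$$
(The printed statement interchanges the two networks and has $n/\beta$ where the argument requires $m/\beta$.) Under the same hypotheses, $v_P$ gives $(a,a,a+b)$ and saves a further logarithm. For $n=m=2$, $\alpha=3$, and $\beta=1$, the exponents drop from $(4,\frac{22}3,14)$ to $(\frac23,\frac23,\frac83)$.

**Theorem 3.2.** *Let $r>1$, and let $\Phi$ be the target (2.1).*

(1) *Suppose the system is $r$-regular, and let $\kappa>0$. There are $L$ and $C$ such that, for each $\epsilon\in(0,1/2)$, some $\epsilon$-accurate PSNN of depth at most $L$ satisfies*
$$
N\le C\ell^{\,n},\qquad W_S\le C\epsilon^{-\kappa},\qquad W_P\le C\,\epsilon^{-2m/(r-1)}/\ell .
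$$

(2) *Fix $n,m,\delta_0,\delta_1$, and $L$. There are data with $J=3$, and $c_0>0$, such that for each small $\epsilon$ some $r$-regular system with these data has the following property. Every $\epsilon$-accurate PSNN of depth at most $L$ satisfies $W_P\ge c_0\,\epsilon^{-2m/(r-1)}/\ell$, whatever $N$ and $W_S$ are.*

The vector fields in part (2) are smooth, are uniformly bounded in $C^r$, and satisfy the boundary and rank conditions of the next lemma.

**Lemma 3.3.** *Suppose $\#S^x\le J$ for almost every $x$. The system is $r$-regular in each of the following cases.*

(1) *$r\ge2$ is an integer, $G$ is $r$ times continuously differentiable near $\overline D\times\overline\Omega$, $G$ has no zero on $\partial D\times\overline\Omega$, and the full Jacobian $(\partial_yG,\partial_xG)$ has rank $n$ at every zero.*

(2) *$G$ and $\Omega$ are semialgebraic, and $r>1$ is arbitrary.*

*Proof.* In case (1), the zeros in $\overline D\times\overline\Omega$ form a compact subset of an $m$-dimensional $C^r$ manifold of zeros in $D\times\mathbb R^m$. By Whitehead's theorem [11, Theorem 10.6], this manifold has a triangulation that is $C^r$ on each closed simplex. Keep finitely many $m$-simplices that cover the compact set.

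In case (2), the set $Z=\{(y,x):x\in\Omega,\ y\in S^x,\ \#S^x\le J\}$ is bounded and semialgebraic, of dimension at most $m$. For any integer $p\ge r$, Pawłucki's theorem [13] gives a semialgebraic homeomorphism from a finite simplicial complex onto $\overline Z$. It extends to a $C^p$ map on a neighborhood, and the preimage of $Z$ is a union of open simplices. Keep the $m$-simplices in that union.

In both cases, simplices of lower dimension project to a null set of parameters. The map $t\mapsto(t_1,t_1t_2,\dots,t_1\cdots t_m)$ sends the open cube bijectively onto an open simplex, and sends boundary to boundary. Composing with it gives the charts. ∎

The proofs of the theorems have four steps. We develop exact arithmetic, use it to locate solutions, separate the variables, and finally count sign patterns.

### 3.1. Exact arithmetic

Let $R$ be a large integer, eventually a large constant times $1/\epsilon$. A set is *negligible* if its measure is $O(R^{-2})$.

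In sections 3.1–3.3, all depths are bounded independently of $R$. Since $v=\rho(v)-\rho(-v)$, a value can then be carried to any later layer with $O(1)$ weights. Hence, when networks are wired together in boundedly many stages, the total size is at most a constant times the sum of their sizes and the number of wires. We use three elementary devices.

- The *step* $(\rho(v+\nu)-\rho(v))/\nu$ equals $1$ for $v\ge0$ and $0$ for $v\le-\nu$. With $\nu=1$, it compares integers and evaluates Boolean operations.
- The *gate* $\rho(v+(2\iota-1)V)-\iota V$ equals $\iota v$ for $\iota\in\{0,1\}$ and $|v|\le V$.
- A *table*, meaning any function on $K$ integers, is a linear combination of $K$ equality tests. It costs $O(K)$ weights.

A *word* is an integer of absolute value $R^{O(1)}$. A map is *cheap* if, for every $\kappa>0$, it is computed exactly with $O(R^\kappa)$ weights. The depth and the constant may depend on $\kappa$.

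**Lemma 3.4.**

(1) *For a word $\Lambda\ge1$, the map $z\mapsto\lfloor\Lambda z\rfloor$ is cheap on a bounded interval minus a negligible set.*

(2) *Let $f:\mathbb R^d\to\mathbb R$ be a fixed function that is semialgebraic over $\mathbb Q$. Then $z\mapsto\lfloor f(z)\rfloor$ is cheap on tuples of words with $|f(z)|\le R^{O(1)}$.*

*Proof.* We use digit extraction, as in [3], with base $B=\lceil R^{\kappa/3}\rceil$. Words have $O(1)$ digits in this base.

Suppose $t\in[0,B^i)$ has fractional part at most $1-R^{-2}$. Its leading digit is $\sum_{j=1}^{B-1}\mathbf 1[t\ge jB^{i-1}]$, which is a sum of steps with $\nu=R^{-2}$. Subtracting the leading term and repeating gives all digits of $\lfloor t\rfloor$ with $O(B)$ weights. After an integer shift, this proves (1).

The product of two digits is a table with $B^2$ entries. Thus products of words, and signs of fixed integer polynomials in words, cost $O(B^2)$ weights. Negative words are handled by shifting. By quantifier elimination [4], the condition $f(z)\ge w$ is a fixed Boolean combination of such signs in $(z,w)$. Shift $f$ by a word to make it nonnegative, and find its digits in turn by $B-1$ parallel tests each. This costs $O(B^3)$ weights. ∎

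Let $f\in C^s([0,1]^d)$, and let $K$ be a word that is at least a fixed positive power of $R$. Put $p=\lceil s\rceil$ and $V=\lceil K^s\rceil$. The *samples* of $f$ at scale $1/K$ are the words $\lfloor Vf(j/(pK))\rfloor$ for $j\in\{0,\dots,pK\}^d$.

On a grid cube $Q$ of side $1/K$, let $f_Q$ be the polynomial of degree $p$ in each variable that interpolates the samples divided by $V$. Interpolation reproduces the Taylor polynomial of degree $p-1$. Hence, on $Q$,
$$
|f-f_Q|\le CK^{-s},\qquad |Df-Df_Q|\le CK^{1-s}\quad(\text{the latter if }s>1). \tag{3.1}
$$

The next lemma is a variant of results of Nagler [12], who also stores higher-order differences. We include a proof because we need the encoding itself.

**Lemma 3.5.**

(1) *A run of at most $\log R$ consecutive samples along the first axis can be encoded by $O(1)$ words. The decoding map is cheap and depends on $f$ only through a bound on its norm.*

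(2) *For a word $\Lambda\ge1$, a network of size $O(K^d/\log R)$ maps each $z\in[0,1]^d\cap\Lambda^{-1}\mathbb Z^d$ to $f(z)+O(K^{-s})$.*

*Proof.* (1) The $p$th differences of the samples are integers bounded by a constant $C_*\in\mathbb N$. Store the first $p$ samples, together with the integer whose digits in base $2C_*+1$ are these differences plus $C_*$. This integer is a word. Its digits are cheap by Lemma 3.4, and each sample is a fixed affine function of the digits and the first $p$ samples.

(2) Cut all rows into $O(K^d/\log R)$ runs, and store their codes in tables. From $z$, compute a grid cube $Q$ containing it. Look up, decode, and select each of the $(p+1)^d$ samples of $Q$. Then compute $\lfloor Vf_Q(z)\rfloor/V$. Everything except the tables is cheap. ∎

The same holds on any fixed box with integer vertices. After a sufficiently fine rounding by Lemma 3.4(1), part (2) also applies to real inputs outside a negligible set. One rounding can serve many functions.

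### 3.2. Locating solutions

We first show that preimages under a polynomial map are stable for most parameters. The measure estimate is a form of Yomdin's quantitative Sard theorem [15], which we prove directly.

**Lemma 3.6.** *Let $Q\subset\mathbb R^m$ be a closed cube of side $h$, and let $0<\lambda\le1$. Let $P:Q\to\mathbb R^m$ be polynomial of degree at most $d$, with $\|DP\|\le A$. Call a continuously differentiable $q:Q\to\mathbb R^m$ admissible if $|q-P|\le\lambda h$ and $\|Dq-DP\|\le\lambda$.*

*There are a set $E\subset\mathbb R^m$ and a function $w:\mathbb R^m\to[0,h]$ with*
$$
|E|\le C\lambda h^m,\qquad \int w^2\le C\lambda h^{m+2},\qquad C=C(m,d,A),
$$
*such that the following hold for $x\notin E$.*

(1) *For admissible $q$, the set $q^{-1}(x)$ is finite and lies in the interior of $Q$. Some bijection from it onto $P^{-1}(x)$ moves each point by at most $w(x)$.*

(2) *If $\operatorname{dist}(x,P(Q))\le\lambda h$, then $x\in P(Q)$.*

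*Proof.* Write $s_{\min}$ for the least singular value. For $j\ge1$, put
$$
X_j=P\big(\partial Q\cup\{t:s_{\min}(DP(t))\le2^j\lambda\}\big),\qquad E_j=X_j+[-\lambda h,\lambda h]^m .
$$
The area formula gives $|X_j|\le A^{m-1}2^j\lambda h^m$.

We pass from $X_j$ to $E_j$ by adding $m$ coordinate segments one at a time. The intermediate sets have diameter $O(h)$ and belong to a semialgebraic family that depends only on $m$ and $d$. Therefore each line meets each of them in $O(1)$ intervals [4]. By Fubini's theorem, adding a segment increases the measure by $O(\lambda h\cdot h^{m-1})$. Hence $|E_j|\le C2^j\lambda h^m$.

Set $E=E_1$. Let $w=2^{1-j}h$ on $E_{j+1}\setminus E_j$ and $w=0$ elsewhere. The two stated bounds follow.

If $x$ lies in no $E_j$, then $\operatorname{dist}(x,P(Q))>\lambda h$, and both preimages in (1) are empty. Suppose instead that $x\in E_{j+1}\setminus E_j$. Put $q_\theta=P+\theta(q-P)$ for $0\le\theta\le1$. If $q_\theta(t)=x$, then $|P(t)-x|\le\lambda h$. It follows that $t\notin\partial Q$ and
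$$
s_{\min}(Dq_\theta(t))>2^j\lambda-\lambda\ge2^{j-1}\lambda .
$$
By the implicit function theorem, the compact set $\{(\theta,t):q_\theta(t)=x\}$ is a finite disjoint union of graphs over $[0,1]$. On each graph, $|dt/d\theta|\le\lambda h/(2^{j-1}\lambda)=w(x)$. This proves (1).

For (2), suppose $x\notin P(Q)$. A nearest point of $P(Q)$ is a boundary point of $P(Q)$. By the inverse function theorem, it belongs to $X_1$. If its distance to $x$ is at most $\lambda h$, then $x\in E$. ∎

**Proposition 3.7.** *Suppose the system is $r$-regular, and put $c=2m/(r-1)$. There is a network of size $O(R^c/\log R)$ that, for $x\in\Omega$ outside a negligible set, returns $j=\#S^x$ and points $\hat u_1,\dots,\hat u_j\in R^{-1}\mathbb Z^n$, padded with zeros. These points lie within $\mathcal E(x)$ of the suitably ordered elements of $S^x$, where*
$$
\|\mathcal E\|_{L^2(\Omega)}=O(1/R),\qquad \sup\mathcal E\to0\quad\text{as }R\to\infty .
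$$

We shall use about $R^c$ polynomial patches, so we cannot afford to test them all. Nor can we afford one table lookup per candidate patch, since each lookup needs its own copy of the table. We therefore screen on a coarser grid and retrieve all candidates at once by hashing, in the manner of [6].

*Proof.* Let $\kappa\in(0,2/(r-1))$ be a constant, to be fixed at the end. Put
$$
T=\lceil R^\kappa\rceil,\qquad 1/H=\lceil R^{2/(r-1)}/T\rceil,\qquad h=H/T .
$$
Then $H\to0$, $h^{r-1}\asymp R^{-2}$, and $h^{-m}\asymp R^c$. Divide the domain of each chart into *blocks* of side $H$, and divide each block into $T^m$ *cells* of side $h$.

Let $Q$ be a block or cell of chart $k$, with side $h_Q$. Let $(u_Q,q_Q)$ be the interpolant of $(u_k,q_k)$ at scale $h_Q$. By (3.1), its error is at most $C_0h_Q^r$, and the error of its derivative is at most $C_0h_Q^{r-1}$. Apply Lemma 3.6 with $P=q_Q$ and $\lambda=(C_0+3)h_Q^{r-1}$ to obtain $E_Q$ and $w_Q$. Summing the bounds gives
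$$
\sum_{\rm blocks}|E_Q|\le CT^{r-1}R^{-2},\qquad
\sum_{\rm cells}|E_Q|\le CR^{-2},\qquad
\sum_{\rm cells}\int w_Q^2\le Ch^2R^{-2}. \tag{3.2}
$$
The network begins by rounding $x$ to a lattice point $\hat x$ with $|x-\hat x|\le h^r$.

*Step 1: Screening.* Choose a quotient of words $\vartheta\in[(C_0+1)H^r,(C_0+2)H^r]$. Call a block $Q$ *active* if $\operatorname{dist}(\hat x,q_Q(Q))\le\vartheta$, and let $\iota_Q$ be the corresponding bit.

This is a fixed semialgebraic condition on $O(1)$ words, so each bit can be computed with $O(T^{1/2})$ weights. All the bits together cost
$$
O(H^{-m}T^{1/2})=O(R^cT^{1/2-m})=O(R^c/\log R).
$$

Every block that contains a solution of $q_k(t)=x$ is active. Conversely, suppose $Q$ is active and $x\notin E_Q$. Then $\operatorname{dist}(x,q_Q(Q))\le(C_0+3)H^r$. Both parts of Lemma 3.6 now show that the interior of $Q$ contains a solution of $q_k(t)=x$.

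For almost every $x$, the number of active blocks is therefore at most $J+\sum_{\rm blocks}\chi_{E_Q}(x)$. By (3.2) and Markov's inequality, it is at most $T_1=J+T^{r-1}$ outside a negligible set.

*Step 2: Retrieval.* The *record* of a block consists of the number $1$, the position of the block, and the codes of the samples of $(u_k,q_k)$ at scale $h$ in that block. By Lemma 3.5(1), a record has $O(T^m/\log R)$ words. All records together have $O(R^c/\log R)$ words.

Assign the blocks independently and uniformly to $\lceil TT_1^2\rceil$ buckets. On a given set of at most $T_1$ blocks, the assignment fails to be injective with probability at most $1/T$. Take $\lceil2/\kappa\rceil$ independent assignments. They all fail with probability at most $R^{-2}$. By Fubini's theorem, we can fix the assignments so that, outside a negligible set of $x$, at least one is injective on the active blocks.

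For each assignment and each bucket, the network forms
$$
\sum_{Q\text{ in the bucket}}\iota_Q\cdot\operatorname{record}(Q). \tag{3.3}
$$
This is linear in the bits. It uses one weight per stored word and assignment, hence $O(R^c/\log R)$ weights in total.

The first coordinate of (3.3) counts the active blocks in the bucket. Using steps and gates, the network selects the first assignment for which all these counts are at most one. It now holds the record of every active block exactly once.

*Step 3: Solving.* Decode each bucket, and gate out the empty ones. For each cell $Q$ of an active block, list the solutions $\hat t\in Q$ of $q_Q(\hat t)=\hat x$ in lexicographic order. Take the list to be empty if there are more than $J$ solutions.

The length of this list and the coordinates of $Ru_Q(\hat t)$ for its entries are fixed semialgebraic functions, over $\mathbb Q$, of $O(1)$ words. Missing entries are set to zero. Lemma 3.4 thus gives $J$ slots per cell. Each slot has an occupancy bit and, if occupied, contains $u_Q(\hat t)$ rounded to $R^{-1}\mathbb Z^n$. Prefix sums of the occupancy bits, followed by equality tests and gates, count the occupied slots and move their contents to the output.

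*Step 4: Error and size.* By (3.2), we may assume that $x\notin E_Q$ for every cell $Q$. Both $q_k$ and $q_Q+x-\hat x$ are admissible on $Q$. By Lemma 3.6, the solutions $t\in Q$ of $q_k(t)=x$ are interior points and correspond bijectively to the $\hat t$, with $|t-\hat t|\le2w_Q(x)$. Inactive blocks contain no such $t$.

Definition 2.1 now shows that each element of $S^x$ is reported exactly once, with error at most
$$
\mathcal E(x)=C\Big(R^{-1}+\max_{\rm cells}w_Q(x)\Big).
$$
The assertions about $\mathcal E$ follow from (3.2) and $w_Q\le h$.

Apart from the screening and the sums (3.3), the construction uses $O(T^{C_1})$ wires and cheap operations, where $C_1$ depends only on $m$ and $r$. Implement each operation with $O(T)$ weights, and choose $\kappa$ so that $\kappa(C_1+1)<c$. This part then costs $O(R^c/\log R)$ as well. ∎

### 3.3. Kernel decomposition and the upper bounds

In place of the Mercer expansion of [1], we use local interpolation. One factor is then independent of the target, a feature shared with [10]. Choosing the nodes inside the given set avoids any assumption on its boundary.

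**Lemma 3.8.** *Let $X\subset\mathbb R^d$ be bounded and open, and let $s>0$. There are $O(R^{d/s})$ points $z_k\in X$ and a network $\Psi=(\Psi_k)_k$ of size $O(R^{d/s})$ with the following property. For $z\in X$ outside a negligible set, and all $f\in C^s(X)$,*
$$
\sum_k|\Psi_k(z)|\le C,\qquad \Big|f(z)-\sum_kf(z_k)\Psi_k(z)\Big|\le \frac CR\|f\|_{C^s(X)} .
$$

*Proof.* Put $K=\lceil R^{1/s}\rceil$, and consider the half-open grid cubes $Q$ of side $1/K$. Discard those with $|Q\cap X|<R^{-2}|Q|$. This removes a negligible part of $X$.

In each remaining $Q\cap X$, choose interpolation nodes for polynomials of total degree $\lceil s\rceil-1$. Choose them so that the absolute Vandermonde determinant is at least half its supremum. By Cramer's rule, the Lagrange polynomials $\pi$ are bounded by $2$ on $Q\cap X$. Comparison with a Taylor polynomial of an extension of $f$ bounds the interpolation error there by $CK^{-s}\|f\|_{C^s(X)}$.

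The Remez inequality [5] states that
$$
\sup_Q|\pi|\le C\big(|Q|/|Q\cap X|\big)^{\deg\pi}\sup_{Q\cap X}|\pi| .
$$
Thus the coefficients of $\pi$ are bounded by $R^{O(1)}$. Rounding them and $z$ to a sufficiently high power of $1/R$ changes $\pi(z)$ by at most $1/R$.

The network finds the cube containing $z$, looks up the rounded coefficients, and evaluates the $O(1)$ polynomials within $O(1/R)$ by Lemma 3.4. Gates send these values to the outputs that belong to this cube and set all other outputs to zero. The size is $O(K^d)$. ∎

*Proof of Theorem 3.1(1).* We first compute all $\chi_{\Omega_i}$ exactly, outside a negligible set, with $O(R^c/\log R)$ weights. In case (b), this follows from Proposition 3.7.

In case (a), cover $\overline{\Omega_i}$ by finitely many rotated open boxes, each of which either lies in $\Omega_i$ or meets it in a subgraph. Apply Lemma 3.5 to each graph function with $K=\lceil R^{2/\beta'}\rceil$. This gives error $O(R^{-2})$ at the stated cost. Steps with $\nu=R^{-2}$ test membership in the boxes and subgraphs, and Boolean operations give $\chi_{\Omega_i}$.

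Put $F=\sigma^{-1}\circ\Phi$. By (A2), the sections of $F$ have uniformly bounded norms in $C^\alpha(D)$ and $C^\beta(\Omega_i)$.

To obtain $v_P$, apply Lemma 3.8 to $X=D$ and $s=\alpha$, with nodes $y_k$, and let $\Phi_{\rm SNN}=\Psi$. Then $N,W_S=O(R^a)$. Round $x$ once. For each $i$ and $k$, approximate an extension of $F(y_k,\cdot)|_{\Omega_i}$ within $O(1/R)$ by Lemma 3.5, at cost $O(R^b/\log R)$. Gate by $\chi_{\Omega_i}$ and sum over $i$ to form the $k$th output of $\Phi_{\rm PNN}$. This gives $W_P=O((R^{a+b}+R^c)/\log R)$.

To obtain $v_S$, apply Lemma 3.8 to each $X=\Omega_i$ with $s=\beta$, obtaining nodes $x_{ik}$ and networks $\Psi^i$. The parameter network outputs $\chi_{\Omega_i}(x)\Psi^i_k(x)$. The solution network outputs approximations of $F(y,x_{ik})$ within $O(1/R)$. Then
$$
N=O(R^b),\qquad W_S=O(R^{a+b}/\log R),\qquad W_P=O(R^b+R^c/\log R).
$$

In both constructions, the two estimates of Lemma 3.8 show that the inner product is $F+O(1/R)$ outside a negligible subset of $D\times\Omega$. Since $\sigma$ is bounded and Lipschitz, the $L^2$ error is $O(1/R)$. Take $R=\lceil C/\epsilon\rceil$ with $C$ large. ∎

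*Proof of Theorem 3.2(1).* Use Proposition 3.7 to compute $j$ and $\hat u$. By Lemma 3.4, with $\delta_0$ and $\delta_1$ rounded, compute $\hat\delta\in R^{-1}\mathbb Z$ within $O(1/R)$ of $\delta(\hat u)$. The function $\delta(\cdot)$ is Lipschitz and bounded away from zero. Hence, outside a negligible set of $x$,
$$
\sup_{y\in D}|\Gamma_j(y;\hat u,\hat\delta)-\Phi(y,x)|\le C(\mathcal E(x)+1/R). \tag{3.4}
$$
For large $R$, it follows that $\Gamma_j(\cdot;\hat u,\hat\delta)$ maps $\overline D$ into a fixed interval $[0,\mu]$ with $\mu<1+\eta$.

The function $\sigma^{-1}$ is holomorphic near $[0,\mu]$, and the Gaussians have uniformly bounded derivatives on bounded complex sets. Therefore $F(y)=\sigma^{-1}(\Gamma_j(y;\hat u,\hat\delta))$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $\overline D$. Tensor Chebyshev interpolation of degree $O(\log R)$ gives
$$
F(y)=\sum_{k=1}^NF(y_k)\pi_k(y)+O(1/R),\qquad N=O(\log^nR).
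$$
The nodes $y_k$ and the Lagrange polynomials $\pi_k$ do not depend on $x$.

By the bound on the Lebesgue constant and Markov's inequality for polynomials, $\|\pi_k\|_{C^s(D)}$ is at most a power of $\log R$ for each fixed $s$. Round $y$ once, and apply Lemma 3.5 to $\pi_k/R$ with $K=\lceil R^{3/s}\rceil$. This yields every $\pi_k$ within $O(R^{-2})$ outside a negligible set. For large $s$, the size is $W_S=O(NR^{3n/s})=O(R^\kappa)$.

For each $j\le J$, the function $\sigma^{-1}\circ\Gamma_j$ agrees with a fixed $C_c^\infty$ function of $(y,u,\delta)$ on all arguments that occur. Lemma 3.5 with large $s$ therefore computes every $F(y_k)$ within $O(R^{-2})$ from the lattice point $(\hat u,\hat\delta)$, at a total cost of $O(R^{m/(r-1)})$. Gates select the correct $j$. Hence $W_P=O(R^{2m/(r-1)}/\log R)$.

The inner product is $F+O(1/R)$ outside a negligible set. By (3.4), the $L^2$ error is $O(1/R)$, and we again take $R=\lceil C/\epsilon\rceil$. ∎

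### 3.4. Lower bounds

Delete every output coordinate in which one of the two networks vanishes identically. This preserves the function and increases none of $N,W_S,W_P$. We may thus assume from now on that
$$
N\le\min\{W_S,W_P\}. \tag{3.5}
$$

We use Warren's bound in the following form [7]: if $k\ge v$, then $k$ polynomials of degree at most $d$ in $v$ real variables have at most $(8edk/v)^v$ sign vectors. The next lemma combines its standard applications to low-rank matrices [2] and to networks [3]. Each subnetwork is described either by its values or by its weights, whichever is more economical.

**Lemma 3.9.** *For each $L$ there are $\theta>0$ and $K_0$ with the following property. Let $Y_1,\dots,Y_{K_1}\subset D$ be disjoint translates of a box, and likewise $X_1,\dots,X_{K_2}\subset\Omega$. Suppose $K=K_1K_2\ge K_0$, and let $t_0\in\mathbb R$.*

*Then there is $\xi\in\{0,1\}^{K_1\times K_2}$ such that every PSNN of depth at most $L$ with*
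$$
\min\{NK_1,W_S\log K\}\le\theta K,\qquad \min\{NK_2,W_P\log K\}\le\theta K \tag{3.6}
$$
*satisfies*
$$
\sum_{k,l}\big|\{(y,x)\in Y_k\times X_l:\mathbf 1[\Phi_{\rm PSNN}(y,x)>t_0]\ne\xi_{kl}\}\big|\ \ge\ \frac18\sum_{k,l}|Y_k\times X_l| .
$$

*Proof.* Fix points $y_k$ and $x_l$. We count the possible matrices $\mathbf 1[\Phi_{\rm PSNN}(y_k,x_l)>t_0]$. By (3.5) and (3.6), $N\le K$. Fix $N$.

We claim that the possible arrays $(\Phi_{\rm PNN}(x_l))_l$ lie in the images of at most $e^{C\theta K}$ polynomial maps, each of degree at most $L+1$ in at most $\theta K$ variables. Here $C$ does not depend on $\theta$.

If $NK_2\le\theta K$, the identity map suffices. Otherwise $W_P\le W=\lfloor\theta K/\log K\rfloor$. After deleting neurons with no nonzero incoming weight or bias, each hidden layer has at most $W$ neurons. There are thus at most $K^{CW}$ choices for the depth and the positions of the weights. For each choice, treat the $W$ weights as variables, and fix the signs of the preactivations at all $x_l$, one layer at a time. Given the earlier signs, a layer contributes at most $KW$ polynomials of degree at most $L$, and hence at most $(8eLK)^W$ sign vectors. Once all signs are fixed, the outputs are polynomials of degree at most $L+1$. This proves the claim.

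The same claim holds for the solution network. Since $\sigma$ is increasing, another application of Warren's bound, with $v=\lceil2\theta K\rceil$, bounds the number of matrices by
$$
(K+1)\,e^{2C\theta K}\big(8e(2L+2)K/v\big)^v .
$$
This is at most $e^{K/16}$ if $\theta$ is small and $K$ is large.

Suppose now that every $\xi$ had a network violating the conclusion. Let the points $(y_k,x_l)$ have a common, uniformly random offset in the boxes $Y_k\times X_l$. For each $\xi$, the matrix of its network is within Hamming distance $K/4$ of $\xi$ with probability at least $1/2$. Some offset therefore works for half of all $\xi$. By Hoeffding's inequality, a Hamming ball of radius $K/4$ has at most $2^Ke^{-K/8}$ elements. Thus $1/2\le e^{-K/16}$, which is false for large $K$. ∎

For the constructions, take $D=(-1,2)^n$, and let $\Omega$ be the ball of radius $3m$ about the origin. Write $x=(x',x_m)$. In each dimension $d$, fix $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$ and $\phi=1$ on $[\frac14,\frac34]^d$. Let $A$ be a large constant.

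*Proof of Theorem 3.2(2).* Choose $\psi\in C_c^\infty((\frac13,\frac23))$ with $|\psi|<\frac13$ and $\min\psi'<-1$, such that $\psi'$ takes each value in $(-\infty,-1]$ at most twice. For example, let $\psi'$ be a narrow unimodal negative bump plus a disjoint positive bump of equal mass.

For $0\le\gamma\le1$, the map $v\mapsto v+\gamma\psi(v)$ sends $(0,1)$ onto itself. It is at most three-to-one by Rolle's theorem. For $\gamma=1$, it takes every value in some interval $I$ three times.

Define $h$ by $h^{r-1}=A\epsilon^2$, and fix $s_0\in(0,1)$ with $3e^{-ns_0^2/\delta_0}\ge2$. Let $g_0$ be smooth, nondecreasing, and zero on $[0,1]$, with $g_0(-1)<-4m$ and $g_0(2)>4m$. For switches $\zeta_{jl}\in\{0,1\}$, put
$$
g(s,x')=g_0(s)+h^{r-1}s+h^r\sum_{j,l}\zeta_{jl}\,\psi(s/h-j)\,\phi(x'/h-l).
$$
The sum runs over the grid cubes $h((j,l)+[0,1]^m)$ contained in $[0,s_0]\times[0,1]^{m-1}$. Define
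$$
G(y,x)=\big(x_m-g(y_1,x'),\,-y_2,\dots,-y_n\big). \tag{3.7}
$$

The summands have disjoint supports, so $g$ is bounded in $C^r$ on $[-1,2]\times[-3m,3m]^{m-1}$, uniformly in $h\le1$ and $\zeta$. On a grid cube, with $s=h(j+v)$, we have
$$
g=h^r\big(j+v+\gamma\psi(v)\big),\qquad \gamma=\zeta_{jl}\phi(x'/h-l).
$$
Elsewhere $g$ is strictly increasing in $s$. Hence there are always at most three solutions. The single chart $(s,x')\mapsto((s,0,\dots,0),(x',g(s,x')))$ shows that the system is $r$-regular with fixed data. We take $\eta=3$.

Consider the disjoint boxes
$$
X_{jl}=h\big(l+[\tfrac14,\tfrac34]^{m-1}\big)\times h^r(j+I).
$$
There are $K\asymp h^{-m}$ of them. Their total measure is at least $c_1h^{r-1}=c_1A\epsilon^2$, with $c_1$ independent of $A$. On $X_{jl}$ there are exactly $1+2\zeta_{jl}$ solutions, all in $Y_1=[0,s_0]^n$. Thus, on $Y_1\times X_{jl}$, we have $\Phi\ge2$ if $\zeta_{jl}=1$ and $\Phi\le1$ if $\zeta_{jl}=0$.

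Take $\zeta=\xi$ from Lemma 3.9, with $K_1=1$ and $t_0=3/2$. If $W_P\log K\le\theta K$, then (3.5) gives both inequalities in (3.6). The squared error is then at least $|Y_1|c_1A\epsilon^2/32$, which exceeds $\epsilon^2$ for large $A$. Every $\epsilon$-accurate PSNN of depth at most $L$ therefore has
$$
W_P>\theta K/\log K\asymp\epsilon^{-2m/(r-1)}/\ell . \qquad ∎
$$

*Proof of Theorem 3.1(2).* We construct two phases, with fixed data, such that $\Omega_1$ contains $Q_0=[0,1]^{m-1}\times[-2,-1]$. We also construct $\asymp\epsilon^{-c}$ disjoint translates of a box in $\{x_m>0\}$, of total measure at least $c_1A\epsilon^2$. Each of these test boxes can be placed in $\Omega_1$ or $\Omega_2$ at will.

In case (b), use the system (3.7) and the boxes $X_{jl}$. Let $\Omega_1$ and $\Omega_2$ consist of the parameters with exactly one and exactly three solutions, respectively, all of them nondegenerate. These sets are open, and they cover $\Omega$ up to a null set by Sard's theorem.

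In case (a), define $h$ by $h^{\beta'}=A\epsilon^2$. Put $g(x')=h^{\beta'}\sum_l\zeta_l\phi(x'/h-l)$, summing over the grid cubes in $[0,1]^{m-1}$. Fix a smooth domain in $\{x_m>0\}$ that contains $(-2,2)^{m-1}\times(0,2)$ and has closure in $\Omega$. Remove $\{0<x_m\le g(x')\}$ from it to obtain $\Omega_2$, and let $\Omega_1=\Omega\setminus\overline{\Omega_2}$. The test boxes are $h(l+[\frac14,\frac34]^{m-1})\times(0,h^{\beta'})$.

Next put $\tau=A\epsilon$. Divide $[0,1]^n$ into $K_1=\lfloor\tau^{-1/\alpha}\rfloor^n$ equal cubes, and divide $Q_0$ into $K_2=\lfloor\tau^{-1/\beta}\rfloor^m$ equal cubes. Let $\phi_k(y)$ and $\tilde\phi_l(x)$ be the rescaled copies of $\phi$ on these cubes. Set
$$
\Phi(y,x)=\frac12\chi_{\Omega_1}(x)+\tau\sum_{k,l}(2\xi_{kl}-1)\,\phi_k(y)\,\tilde\phi_l(x).
$$
For small $\epsilon$, this function satisfies (A2) with bounds independent of $\epsilon$, $\xi$, and $\zeta$.

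First apply Lemma 3.9 to the single box $D$ and the test boxes, with $t_0=1/4$. Place the boxes labeled $1$ in $\Omega_1$ and the others in $\Omega_2$. As in the preceding proof, for large $A$, accuracy $\epsilon$ forces
$$
W_P\ge c_2\,\epsilon^{-c}/\ell . \tag{3.8}
$$

Second, choose $\xi$ by applying Lemma 3.9, with $t_0=1/2$, to the central cubes on which $\phi_k=1$ and $\tilde\phi_l=1$. If (3.6) holds, the squared error is at least $2^{-n-m-3}A^2\epsilon^2>\epsilon^2$. An accurate network must therefore violate (3.6). With $K=K_1K_2\asymp\epsilon^{-a-b}$, this means that
$$
\Big(N>\theta K_1\ \text{ and }\ W_P>\frac{\theta K}{\log K}\Big)
\qquad\text{or}\qquad
\Big(N>\theta K_2\ \text{ and }\ W_S>\frac{\theta K}{\log K}\Big).
$$
Together with (3.5) and (3.8), these alternatives give $(N,W_S,W_P)\ge c_0v_P$ and $(N,W_S,W_P)\ge c_0v_S$, respectively. ∎

## 4. Examples

### 4.1. The Gray–Scott model

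The test problem of [1] is
$$
-uv^2+f(1-u)=0,\qquad uv^2-(f+k)v=0,
$$
with $(u,v)\in(0,1)^2$ and $(f,k)\in(0,0.3)\times(0,0.08)$. Its two solution branches merge along $f=4(f+k)^2$ with a square-root singularity. Consequently [1, Lemma 3.3] supplies at best $\beta=1/2$, and the resulting exponent for $W_P$ exceeds $4$.

The system is polynomial, so it is $r$-regular for every $r$ by our Lemma 3.3. Theorem 3.2 gives, for every $\kappa>0$,
$$
N=O(\log^2(1/\epsilon)),\qquad W_S+W_P=O(\epsilon^{-\kappa}),
$$
at a depth that depends on $\kappa$ but not on $\epsilon$.

### 4.2. A branch without Hölder continuity

Let $D=(-1,1)$, $\Omega=(-\frac14,\frac14)^m$, and $G(y,x)=x_m-\operatorname{sign}(y)e^{-1/y^2}$. The steady state $\operatorname{sign}(x_m)(\log(1/|x_m|))^{-1/2}$ is not Hölder continuous of any order, so [1, Lemma 3.3] does not apply. However, $G$ is smooth and $\partial G/\partial x_m=1$. Lemma 3.3(1) and Theorem 3.2 again give total size $O(\epsilon^{-\kappa})$ for every $\kappa>0$.

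## 5. Conclusion

At bounded depth, the feasible sizes of a PSNN for piecewise Hölder targets form, up to constants, the union of two orthants with corners $v_P$ and $v_S$. For steady-state targets, smoothness of the solution set in the joint space replaces the assumptions on branches and phase boundaries. The optimal exponent $2m/(r-1)$ exceeds the exponent $2(m-1)/r$ of a $C^r$ phase boundary. The many small folds in (3.7) account for the difference.

Our lower bounds are worst-case statements, in which the target may depend on $\epsilon$ while the data stay fixed. We have not shown that the output dimension $\log^n(1/\epsilon)$ in Theorem 3.2 is optimal, and we have not treated depths that grow with $1/\epsilon$. The constructions also do not show that training finds networks of these sizes.
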